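\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[A Sampled Flexible Satellite Model]{Zeros and Gain Margins of a Sampled Flexible Satellite Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{93C57, 93C20, 93D15, 11N25 (11E25).}
\keywords{Sampled-data control, coupled PDE-ODE system, minimum phase, gain margin, sums of two squares, multiplication table problem.}

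\begin{document}

\begin{abstract}
We study a satellite model, consisting of a rigid body and two identical viscously damped Euler--Bernoulli panels, whose inputs are held and whose body velocities are sampled with period $h$. We prove that the sampling frequencies $2\pi/h\le Y$ at which the sampled model is not minimum phase form a set of measure $(\Theta_*+o(1))Y/\sqrt{\log Y}$. The constant $\Theta_*$ is explicit, and it is positive exactly when a dimensionless parameter of the satellite exceeds $\pi^2/8$. We also study proportional feedback of the linear velocity. Its gain margin, in units of $m/h$ where $m$ is the mass of the body, has no limit as $h\to0$. The upper limit is explicit and is strictly smaller than the rigid body value $2$. The frequencies at which the margin falls short of its upper limit by a small fixed amount have the order of magnitude that occurs in the Erd\H{o}s multiplication table problem.
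\end{abstract}

\maketitle

\section{Introduction}

This paper concerns digital control of the flexible satellite model of Govindaraj, Humaloja and Paunonen \cite{GHP}. In the absence of disturbances, the displacements $w_\pm$ of the two panels and the linear and angular displacements $w_c,\theta_c$ of the central body satisfy
\begin{equation}\label{eq:model}
\begin{gathered}
\rho a\,\ddot w_\pm(\xi,t)+EI\,w_\pm''''(\xi,t)+\gamma\,\dot w_\pm(\xi,t)=0,\qquad 0<\pm\xi<1,\\
m\ddot w_c(t)=EI\,w_-'''(0,t)-EI\,w_+'''(0,t)+u_1(t),\\
I_m\ddot\theta_c(t)=-EI\,w_-''(0,t)+EI\,w_+''(0,t)+u_2(t),\\
w_\pm''(\pm1,t)=w_\pm'''(\pm1,t)=0,\\
\dot w_\pm(0,t)=\dot w_c(t),\qquad \dot w_\pm'(0,t)=\dot\theta_c(t).
\end{gathered}
\end{equation}
The mass per unit length $\rho a$, the stiffness $EI$, the damping coefficient $\gamma$, and the mass $m$ and moment of inertia $I_m$ of the body are positive constants. The inputs are the force $u_1$ and the torque $u_2$. The outputs are $y_1=\dot w_c$ and $y_2=\dot\theta_c$.

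In continuous time this system is exponentially stable and passive. It has relative degree one, it has no zeros in the closed right half-plane, and it tolerates negative velocity feedback of any gain. Our objective is to find out what becomes of the last two properties when the outputs are sampled and the inputs are held with a short period $h$. We denote the sampling frequency by $\Omega=2\pi/h$.

For a modal truncation of \eqref{eq:model} the answer is simple. The sampled system is minimum phase for all large $\Omega$, and the gain margins of its two channels are asymptotic to $2m/h$ and $2I_m/h$, as for a rigid body (Remark \ref{rem:trunc}). The translational channel of the full model behaves differently, in a way that is governed by the number
\begin{equation}\label{eq:r}
r=\frac{4\rho a\sqrt{EI\rho a}}{m\gamma}.
\end{equation}

Our first contribution is an asymptotic formula for the measure of the set $\cZ$ of sampling frequencies at which the sampled satellite is not minimum phase. Theorem \ref{thm:zeros} states that
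\[
|\cZ\cap(0,Y]|=(\Theta_*+o(1))\frac{Y}{\sqrt{\log Y}},\qquad Y\to\infty,
\]
with an explicit constant $\Theta_*$ which is positive if and only if $r>\pi^2/8$. Thus most fast sampling rates preserve the minimum phase property, but for $r>\pi^2/8$ there are arbitrarily fast rates that destroy it. For $r<\pi^2/8$ the measure drops to $O(Y^{1/2+\eps})$, and for $r\le1$ the set $\cZ$ is bounded. We do not determine whether $\cZ$ is bounded when $1<r\le\pi^2/8$.

Our second contribution concerns the proportional part of the passive controller of \cite{GHP}, taken without the internal model. Let $g_1(\Omega)m/h$ be the gain margin of the sampled translational channel. Theorem \ref{thm:gain} shows that for every $r>0$
\[
0<\liminf_{\Omega\to\infty}g_1(\Omega)<\limsup_{\Omega\to\infty}g_1(\Omega)=g_*<2,
\]
where $g_*$ is an explicit function of $r$. For each sufficiently small $\eps>0$, the frequencies $\Omega\le Y$ with $g_1(\Omega)<g_*-\eps$ have measure of exact order $Y/L(Y)$, where
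\begin{equation}\label{eq:L}
L(Y)=(\log Y)^{\eta}(\log\log Y)^{3/2},\qquad \eta=1-\frac{1+\log\log2}{\log2}=0.086\ldots
\end{equation}

Both results originate in a borderline estimate. It is shown in \cite[Lem.~3.5]{GHP} that the transfer function of the panels grows at most linearly on the imaginary axis. This is also the growth rate of the impedance $im\omega$ of the body, and it is attained at the panel resonances. The resonances therefore never become negligible in comparison with the body. Sampling superposes those whose frequencies are congruent modulo $\Omega$. Up to scaling and a shift, the frequencies are asymptotically the odd squares, so the superpositions are counted by sums and differences of two squares.

The zeros of sampled finite-dimensional systems are well understood. By the theorem of \AA str\"om, Hagander and Sternby \cite{AHS}, a minimum phase system of relative degree one remains minimum phase under all sufficiently fast sampling. The closest work on mechanical systems that we know of is \cite{IL}, which gives sufficient conditions for stable sampled zeros of finite-dimensional collocated mass-damper-spring systems. The observation that eigenvalues congruent modulo $i\Omega$ cause trouble goes back to \cite{KHN}. Finite-dimensional loops with gains of order $1/h$, arising from backward differences, have recently been analysed in \cite{LWZ}. For a fixed finite-dimensional plant, however, all modes lie below the Nyquist frequency once $h$ is small. For \eqref{eq:model} this never happens.

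For infinite-dimensional systems, the effect of fast sampling on a fixed stabilizing feedback is studied in \cite{LRT,RT,Wak1,Wak2}, and sampled-data regulation is studied in \cite{WS}. To our knowledge, neither the sampled zeros nor the asymptotic gain margin of a model such as \eqref{eq:model} has been determined before. Our tools are the classical aliasing formula (see \cite{BMMF}) and results in number theory due to Landau \cite{Lan}, K\'atai and K\"ornyei \cite{KK}, Erd\H{o}s and Hall \cite{EH}, Nowak \cite{Now} and Ford \cite{Ford}.

Section \ref{sec:form} gives the transfer function of the satellite and defines the sampled system. Section \ref{sec:zeros} treats the zeros. Section \ref{sec:gain} treats the gain margins and evaluates the results for the parameters used in \cite{GHP}. Section \ref{sec:con} contains concluding remarks.

\subsection{Notation}
The Lebesgue measure of $U\subset\R$ is $|U|$, and $\#U$ is the cardinality of a finite set. We write $f\lesssim g$ if $f\le Mg$ for a constant $M$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Unless stated otherwise, the constants may depend on the satellite and on other fixed quantities such as $\eps$. Estimates involving $Y$ are meant for large $Y$. The letters $p,q$ denote positive odd integers. We put $m_1=m$, $m_2=I_m$ and
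\[
c=\sqrt{\frac{EI}{\rho a}},\qquad \sigma=\frac{\gamma}{2\rho a},\qquad \beta=\frac{\pi^2c}{4},\qquad \delta=\frac{4\rho a\,c}{m},
\]
so that $r=\delta/(2\sigma)$.

\section{Abstract Formulation of the Sampled Satellite Model}\label{sec:form}

By \cite[Sec.~2 and Thm.~3.1]{GHP}, the model \eqref{eq:model} has the form $\dot x=Ax+Bu$, $y=Cx$ on its energy space, where $B$ and $C$ are bounded and $A$ generates an exponentially stable semigroup $T(t)$. We complexify all spaces and write $P(s)=C(s-A)^{-1}B$.

\subsection{The Transfer Function}
Let $\mu_k=(2k-1)\pi/2+O(e^{-\pi k})$, $k\ge1$, be the positive roots of $1+\cos\mu\cosh\mu=0$. Put
\[
\omega_k=c\mu_k^2,\qquad \tau_k=\frac{\cosh\mu_k+\cos\mu_k}{\sinh\mu_k+\sin\mu_k}.
\]
Then $\omega_k-\beta(2k-1)^2\to0$ and $\tau_k\to1$. The classical clamped-free modes
\[
\phi_k(\xi)=\cosh\mu_k\xi-\cos\mu_k\xi-\tau_k(\sinh\mu_k\xi-\sin\mu_k\xi)
\]
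form an orthonormal basis of $L^2(0,1)$. Integrating $\phi_k''''=\mu_k^4\phi_k$ against $1$ and $\xi$ gives $\langle1,\phi_k\rangle=2\tau_k/\mu_k$ and $\langle\xi,\phi_k\rangle=2/\mu_k^2$.

\begin{lemma}\label{lem:P}
For $\re s\ge0$ we have $P(s)=\diag(P_1(s),P_2(s))$, where
\begin{gather}
P_\ell(s)^{-1}=m_\ell s+2\rho a(s+2\sigma)F_\ell(s),\qquad \ell=1,2,\notag\\
F_1(s)=\sum_{k\ge1}\frac{4c\tau_k^2\omega_k}{s^2+2\sigma s+\omega_k^2},\qquad
F_2(s)=\sum_{k\ge1}\frac{4c^2}{s^2+2\sigma s+\omega_k^2}.\label{eq:F}
\end{gather}
Moreover, $\re P_\ell(s)>0$.
\end{lemma}

\begin{proof}
By continuity it suffices to prove the formula for $s\ne0$. Consider the solution $e^{st}(s-A)^{-1}Bu$, whose output is $e^{st}y$ with $y=P(s)u$. Write $\dot w_\pm(\pm\xi,t)=e^{st}v_\pm(\xi)$ for $0<\xi<1$. Then $s(s+2\sigma)v_\pm+c^2v_\pm''''=0$, and $v_\pm-(y_1\pm y_2\xi)$ satisfies the homogeneous clamped-free boundary conditions. Hence
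\[
\langle v_\pm,\phi_k\rangle=\frac{\omega_k^2\,\langle y_1\pm y_2\xi,\phi_k\rangle}{s^2+2\sigma s+\omega_k^2}.
\]
Integrating the panel equations against $1$ and $\xi$ turns the equations of the body into
\begin{align*}
u_1&=msy_1+\rho a(s+2\sigma)\langle v_++v_-,1\rangle,\\
u_2&=I_msy_2+\rho a(s+2\sigma)\langle v_+-v_-,\xi\rangle .
\end{align*}
Parseval's identity gives the formula. The last claim holds because
\[
\frac{s+2\sigma}{s^2+2\sigma s+\omega_k^2}=\Big(s+\frac{\omega_k^2}{s+2\sigma}\Big)^{-1}
\]
has positive real part for $\re s\ge0$.
\end{proof}

\subsection{The Sampled System}
Let $u(t)=u[n]$ for $nh\le t<(n+1)h$, and put $x[n]=x(nh)$ and $y[n]=y(nh)$. Then
\[
x[n+1]=T(h)x[n]+B_hu[n],\qquad y[n]=Cx[n],\qquad B_h=\int_0^hT(t)B\,dt.
\]
In terms of the step response $\Gamma(t)=\int_0^tCT(t')B\,dt'$, the transfer function of this system is
\begin{equation}\label{eq:H}
H(z)=C(z-T(h))^{-1}B_h=\sum_{n\ge1}\big(\Gamma(nh)-\Gamma((n-1)h)\big)z^{-n}.
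\end{equation}
We suppress its dependence on $\Omega$. By Lemma \ref{lem:P} it is diagonal, $H=\diag(H_1,H_2)$. The coefficients in \eqref{eq:H} are real and decay exponentially. Thus $zH(z)$ is holomorphic near the compact set $1\le|z|\le\infty$, and on this set it is jointly continuous in $(\Omega,z)$.

\begin{definition}[Minimum Phase]
The sampled satellite is \emph{minimum phase} if $zH_1(z)$ and $zH_2(z)$ have no zeros in $1\le|z|\le\infty$. We denote by $\cZ$ the set of $\Omega>0$ for which it is not minimum phase.
\end{definition}

The set $\cZ$ is closed in $(0,\infty)$. The minimum phase property means that every square summable reference $(y[n])_{n\ge1}$ can be followed exactly, starting from rest, with a square summable input.

Next consider the feedback $u[n]=-\kappa y[n]$ with $\kappa=\diag(\kappa_1,\kappa_2)$. The operator $z-T(h)$ is invertible for $|z|\ge1$. Therefore $T(h)-B_h\kappa C$ has spectral radius less than one, that is, the closed loop is exponentially stable, if and only if $1+\kappa_\ell H_\ell(z)\ne0$ for $|z|\ge1$ and $\ell=1,2$.

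\begin{definition}[Gain Margin]
The \emph{gain margin} $\kappa_\ell^*$ is the least $\kappa_\ell>0$ for which $1+\kappa_\ell H_\ell$ has a zero in $|z|\ge1$. The \emph{normalized gain margin} is $g_\ell(\Omega)=h\kappa_\ell^*/m_\ell$.
\end{definition}

\begin{remark}\label{rem:margin}
We have $H_\ell(\infty)=0$ and $H_\ell(1)=P_\ell(0)>0$. By the open mapping theorem, the least real value of $H_\ell$ on $1\le|z|\le\infty$ is negative and is attained on the unit circle. This value is $-1/\kappa_\ell^*$, so the gain margin is well defined. By compactness, $g_\ell$ is lower semicontinuous, and in particular measurable.
\end{remark}

\section{Zeros of the Sampled Satellite Model}\label{sec:zeros}

We first define the constant in the main theorem. Let
\[
W(\alpha)=\Big(\frac{\sin\pi\alpha}{\pi\alpha}\Big)^2,\qquad W(0)=1.
\]
For $n\in\N$, let $J_n$ be the set of $t\in\R$ such that, for some $\alpha\in(0,n)$,
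\begin{equation}\label{eq:J}
\big(nt-2\delta+\delta W(\alpha)+\delta W(n-\alpha)\big)^2+4\sigma^2\le4\delta^2W(\alpha)W(n-\alpha).
\end{equation}
These sets are compact and only finitely many of them are nonempty (Lemma \ref{lem:J}).

Let $\cB$ be the set of positive integers that are sums of two integer squares, and let $K=0.7642\ldots$ be the Landau--Ramanujan constant. We call a finite nonempty set $\cN\subset\N$ \emph{compatible} if $n/\gcd(\cN)$ is an odd element of $\cB$ for every $n\in\cN$. For a sequence $U=(U_n)$ of bounded measurable sets, only finitely many of them nonempty, put
\[
\Theta(U)=\frac{K}{4\beta}\sum_{\cN\text{ compatible}}(-1)^{\#\cN-1}\gcd(\cN)\,\Big|\bigcap_{n\in\cN}U_n\Big|.
\]

\begin{theorem}\label{thm:zeros}
Let the parameters in \eqref{eq:model} be positive, let $r$ be given by \eqref{eq:r}, and let $\Theta_*=\Theta((J_n)_{n})$. Then
\begin{equation}\label{eq:main}
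|\cZ\cap(0,Y]|=(\Theta_*+o(1))\frac{Y}{\sqrt{\log Y}},\qquad Y\to\infty.
\end{equation}
In addition, the following hold.
\begin{enumerate}
\item[(a)] $\Theta_*>0$ if and only if $r>\pi^2/8$. If $\pi^2/8<r\le3$, then
\[
\Theta_*=\frac{K\sigma}{\beta}\sqrt{\Big(\frac{8r}{\pi^2}\Big)^2-1}.
\]
\item[(b)] If $r<\pi^2/8$, then $|\cZ\cap(0,Y]|\lesssim Y^{1/2+\eps}$ for every $\eps>0$.
\item[(c)] If $r\le1$, then $\cZ$ is bounded.
\end{enumerate}
\end{theorem}

The proof has three steps. We first describe $P$ at high frequencies and express $H$ as an average over aliased frequencies. We then count the sampling frequencies at which two or three resonances are aliased onto each other. Finally, we determine when two aliased resonances produce a zero outside the unit disk.

Let $G_\ell(s)=m_\ell sP_\ell(s)$ and $\Lambda=\{\beta p^2+\delta: p\text{ odd}\}$. For $\re s\ge0$, let $\lambda(s)$ be a point of $\Lambda$ nearest to $|\im s|$, and define
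\[
R(s)=\frac{i\delta}{s+\sigma-i\lambda(s)}\quad(\im s\ge0),\qquad
R(s)=\frac{-i\delta}{s+\sigma+i\lambda(s)}\quad(\im s<0).
\]
The map $\zeta\mapsto i\delta/\zeta$ sends the half-plane $\re\zeta\ge\sigma$ onto $\cD\setminus\{0\}$, where
\[
\cD=\{v\in\mathbb C:|v-ir|\le r\}=\{v\in\mathbb C:|v|^2\le2r\im v\}.
\]
Thus $R(s)\in\cD$ if $\im s\ge0$, and $R(s)\in-\cD$ if $\im s<0$.

\begin{lemma}\label{lem:HF}
As $|s|\to\infty$ with $\re s\ge0$, we have $G_1(s)=1+R(s)+o(1)$ and $G_2(s)=1+o(1)$. In particular, $G_1$ and $G_2$ are bounded on $\re s\ge0$ and tend to $1$ uniformly as $\re s\to\infty$.
\end{lemma}

\begin{proof}
By symmetry we may assume $\im s\ge0$. Put $\lambda_k=\beta(2k-1)^2+\delta$ and let $\lambda(s)=\lambda_{k_0}$. For large $k$ the denominators in \eqref{eq:F} factor as
\[
(s+\sigma-i\tilde\omega_k)(s+\sigma+i\tilde\omega_k),\qquad \tilde\omega_k=\sqrt{\omega_k^2-\sigma^2}=\lambda_k-\delta+o(1).
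\]
The first factor has modulus at least $\sigma$, and the second has modulus at least $\tilde\omega_k$. Hence the $k$th term of $F_1$ is $O(|s+\sigma-i\lambda_k|^{-1})$, uniformly in $k$ and $s$. This bound also holds for the finitely many remaining $k$.

If $k=k_0+j$ with $j\ne0$, then
\[
|\im s-\lambda_k|\ge\tfrac12|\lambda_k-\lambda_{k_0}|=2\beta|j|(k+k_0-1)\ge2\beta|j|\max(|j|,k_0).
\]
So the terms with $k\ne k_0$ contribute at most a constant times
\[
\sum_{j\ne0}\big(\re s+|j|\max(|j|,k_0)\big)^{-1}.
\]
Since $\re s+k_0\to\infty$, this tends to zero by dominated convergence.

We claim that the remaining term equals
\begin{equation}\label{eq:term}
\frac{-2ic}{s+\sigma-i\lambda(s)+i\delta}+o(1).
\end{equation}
Along a sequence with $|s-i\lambda(s)|\to\infty$, both expressions tend to zero. Along a sequence on which $s-i\lambda(s)$ is bounded, we have $k_0\to\infty$ and $\omega_{k_0}/(s+\sigma+i\tilde\omega_{k_0})\to1/(2i)$. This proves the claim. The terms of $F_2$ are those of $F_1$ multiplied by the null sequence $c/(\tau_k^2\omega_k)$, so the same argument gives $F_2(s)\to0$.

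By Lemma \ref{lem:P}, $1/G_\ell=1+(2\rho a/m_\ell)(1+2\sigma/s)F_\ell$. Hence $G_2(s)\to1$, and \eqref{eq:term} gives
\[
\frac1{G_1(s)}=1-\frac{i\delta}{s+\sigma-i\lambda(s)+i\delta}+o(1)=\frac1{1+R(s)}+o(1).
\]
Since $|R(s)|\le\delta/(\sigma+\re s)$, the lemma follows.
\end{proof}

The sampled transfer function of the body alone is $h/(m_\ell(z-1))$. We divide by it and set
\[
\Phi_\ell(s)=\frac{m_\ell}{h}(e^{sh}-1)H_\ell(e^{sh}),\qquad\re s\ge0 .
\]

\begin{lemma}\label{lem:alias}
Let $\Omega\to\infty$ along a sequence, and let $s=s(\Omega)$ satisfy $\re s\ge0$.
\begin{enumerate}
\item[(i)] If $s$ is bounded, then $H_\ell(e^{sh})-P_\ell(s)\to0$.
\item[(ii)] Suppose that $s/\Omega\to i\alpha$ with $\alpha\in\R$, and that $|s+ij\Omega|\to\infty$ for every $j\in\Z$ (which is automatic if $\alpha\notin\Z$). Then $\Phi_2(s)\to1$ and
\[
\Phi_1(s)=1+\sum_{j\in\Z}W(\alpha+j)R(s+ij\Omega)+o(1).
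\]
\item[(iii)] There is $b>0$ such that, for all large $\Omega$, the functions $zH_\ell(z)$ have no zeros in $e^{bh}\le|z|\le\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\re s>0$. The function $e^{-st}\Gamma(t)$, extended by zero to $t<0$, is continuous and decays exponentially. Its Fourier transform $P(s+i\omega)/(s+i\omega)$ is $O(\omega^{-2})$ by Lemma \ref{lem:HF}. Poisson summation and \eqref{eq:H} therefore give the aliasing formula
\begin{equation}\label{eq:alias1}
H_\ell(e^{sh})=\frac{1-e^{-sh}}{h}\sum_{j\in\Z}\frac{P_\ell(s+ij\Omega)}{s+ij\Omega},
\end{equation}
or equivalently
\begin{equation}\label{eq:alias2}
\Phi_\ell(s)=\sum_{j\in\Z}W\Big(j+\frac{s}{i\Omega}\Big)G_\ell(s+ij\Omega).
\end{equation}
Both identities extend to $\re s=0$ by continuity.

For bounded $s$, the term $j=0$ in \eqref{eq:alias1} is $P_\ell(s)+o(1)$, and the other terms sum to $O(\Omega^{-2})$. This proves (i). The map $\alpha\mapsto(W(\alpha+j))_j$ is continuous from $\mathbb C$ into $\ell^1(\Z)$, and $\sum_jW(\alpha+j)=1$. Hence (ii) follows from \eqref{eq:alias2}, Lemma \ref{lem:HF} and dominated convergence.

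For (iii), choose $b$ such that $|G_\ell-1|\le1/3$ on the line $\re s=b$. Since $W\ge0$ on $\R$, we have $\sum_j|W(j+s/(i\Omega))|\to1$ uniformly for $\re s=b$ and $|\im s|\le\Omega/2$. So for large $\Omega$
\[
|m_\ell h^{-1}(z-1)H_\ell(z)-1|\le1/2
\]
on the circle $|z|=e^{bh}$. The maximum principle extends this to $e^{bh}\le|z|\le\infty$.
\end{proof}

\begin{definition}[Resonant Sampling Frequencies]
For $d\in\{2,3\}$ and $M\ge1$, let $\cR_d(M)$ be the set of $\Omega\ge1$ for which $[-M\Omega,M\Omega]$ contains $d$ distinct numbers that are congruent modulo $\Omega$ and lie within distance $M$ of $\Lambda\cup(-\Lambda)$. A sequence $\Omega\to\infty$ is \emph{$d$-nonresonant} if, for every $M$, it eventually lies outside $\cR_d(M)$.
\end{definition}

\begin{remark}\label{rem:limits}
In Lemma \ref{lem:alias}(ii) we can pass to a subsequence along which all the limits $R_j=\lim R(s+ij\Omega)$ exist. Then $\Phi_1(s)\to1+\sum_jW(\alpha+j)R_j$. If $R_j\ne0$, then $\im s+j\Omega$ stays within a bounded distance of $\Lambda\cup(-\Lambda)$. Thus fewer than $d$ of the $R_j$ are nonzero along a $d$-nonresonant sequence. Note also that $\cR_d(M)$ increases with $M$. Consequently, any choice of $\Omega_M\ge M$ with $\Omega_M\notin\cR_d(M)$, $M\in\N$, gives a $d$-nonresonant sequence.
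\end{remark}

We use the following results from number theory, with $L$ as in \eqref{eq:L}.
\begin{enumerate}
\item[(N1)] $\#(\cB\cap[1,Y])\sim KY/\sqrt{\log Y}$ \cite{Lan}.
\item[(N2)] There is a subset of $\cB$ of relative density one along which the points of $\Z^2$ on the circle of radius $\sqrt N$ become equidistributed in angle as $N\to\infty$ \cite{KK,EH}.
\item[(N3)] If $a_1,a_2\in\N$, $b_1,b_2\in\Z$ and $a_1b_2\ne a_2b_1$, then the number of $k\in[1,Y]\cap\Z$ with $a_1k+b_1\in\cB$ and $a_2k+b_2\in\cB$ is $O(Y/\log Y)$ \cite{Now}.
\item[(N4)] The number of distinct products of two positive integers not exceeding $\sqrt Y$ is $\asymp Y/L(Y)$. Uniformly for $1\le y\le Y/2$, the number of positive integers up to $Y$ with a divisor in $(y,2y]$ is $\asymp Y/L(\min(y,Y/y)+3)$ \cite[Cors.~2 and 3]{Ford}.
\item[(N5)] No four distinct integer squares form an arithmetic progression (Fermat and Euler, see \cite{Mor}).
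\end{enumerate}
We also use a standard consequence of the divisor bound. A nonzero integer $N$ has $O(|N|^\eps)$ representations as a difference of two squares, and $O(|N|^\eps)$ representations by a fixed positive definite integral binary quadratic form.

\begin{lemma}\label{lem:count}
For every $M\ge1$ and $\eps>0$,
\[
|\cR_2(M)\cap(0,Y]|\lesssim Y/L(Y),\qquad|\cR_3(M)\cap(0,Y]|\lesssim Y^{1/2+\eps}.
\]
\end{lemma}

\begin{proof}
Let $\Omega\in\cR_d(M)$ with $\Omega\le Y$. There are $\omega\in\R$, distinct integers $j_k$ with $|j_k|\le2M$, signs $e_k=\pm1$ and odd integers $p_k\lesssim\sqrt Y$ such that
\[
\omega+j_k\Omega=e_k\beta p_k^2+O(1),\qquad k=1,\dots,d.
\]
There are finitely many choices of the $j_k$ and $e_k$, so we may fix them. Since
\[
(j_1-j_2)\Omega=\beta(e_1p_1^2-e_2p_2^2)+O(1),
\]
each value of $e_1p_1^2-e_2p_2^2$ confines $\Omega$ to an interval of bounded length. By (N1), $p_1^2+p_2^2$ takes $O(Y/\sqrt{\log Y})$ values. By (N4), $(p_1-p_2)(p_1+p_2)$ takes $O(Y/L(Y))$ values. This proves the first estimate.

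If $d=3$, eliminating $\omega$ and $\Omega$ gives
\[
(j_2-j_3)e_1p_1^2+(j_3-j_1)e_2p_2^2+(j_1-j_2)e_3p_3^2=O(1).
\]
The three coefficients are nonzero, so two of them have the same sign. The left-hand side is an integer with $O(1)$ possible values. Once this value and the variable with the third coefficient are fixed, there are $O(Y^\eps)$ choices for the other two variables. Thus there are $O(Y^{1/2+\eps})$ triples, and each confines $\Omega$ to an interval of bounded length.
\end{proof}

Let $S=\{p^2+q^2:p,q\text{ odd}\}$. A positive integer belongs to $S$ exactly when $2$ divides it once and each prime congruent to $3$ modulo $4$ divides it an even number of times. Every representation of such an integer as a sum of two squares uses odd squares. Since $N\in\cB$ if and only if $2N\in\cB$, (N1) gives
\begin{equation}\label{eq:S}
\#(S\cap[1,Y])=\#(\cB\cap[1,Y/2])-\#(\cB\cap[1,Y/4])\sim\frac K4\frac{Y}{\sqrt{\log Y}}.
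\end{equation}

\begin{lemma}\label{lem:measure}
Let $U=(U_n)$ be bounded measurable sets with $U_n=\emptyset$ for $n>n_0$, and let $\cE(U)=\bigcup_n(\frac\beta nS+U_n)$. Then
\[
|\cE(U)\cap(0,Y]|=(\Theta(U)+o(1))\frac{Y}{\sqrt{\log Y}}.
\]
\end{lemma}

\begin{proof}
Choose $b$ with $U_n\subset[-b,b]$ for all $n$, and put $S_0=\bigcup_{n\le n_0}\frac1nS$. Call $\nu\in S_0$ \emph{crowded} if $0<\beta|\nu-\nu'|\le2b$ for some $\nu'\in S_0$. Writing $\nu=N/n$ and $\nu'=N'/n'$, we then have $n'N-nN'=e$ for one of finitely many integers $e\ne0$. The integer solutions $(N,N')$ of this equation are parametrized by two linear polynomials as in (N3). Hence there are $O(Y/\log Y)$ crowded points with $\beta\nu\le Y+b$, and we may discard the corresponding intervals $\beta\nu+[-b,b]$.

Let $\emptyset\ne\cN\subset\{1,\dots,n_0\}$. Outside the discarded intervals, $\bigcap_{n\in\cN}(\frac\beta nS+U_n)$ is the disjoint union of the sets $\beta\nu+\bigcap_{n\in\cN}U_n$, taken over the uncrowded $\nu\in\bigcap_{n\in\cN}\frac1nS$.

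Put $d=\gcd(\cN)$. If $n\nu\in S$ for all $n\in\cN$, then $N=d\nu$ is an integer and $(n/d)N\in S$ for all $n\in\cN$. Each prime fails to divide some $n/d$. The description of $S$ by prime factors thus shows first that $N\in S$, and then that $\cN$ is compatible. Conversely, these two conditions imply $(n/d)N\in S$ for all $n\in\cN$. So $\bigcap_{n\in\cN}\frac1nS$ equals $\frac1dS$ if $\cN$ is compatible and is empty otherwise. The lemma follows from \eqref{eq:S} and inclusion--exclusion.
\end{proof}

Let $J_n^\circ$ be the open set of those $t$ for which \eqref{eq:J} holds with strict inequality for some $\alpha\in(0,n)$.

\begin{lemma}\label{lem:J}
Each $J_n$ is compact, $J_n\setminus J_n^\circ$ is finite, and $J_n=\emptyset$ for $n>4r/\pi$. If $r\le3$, then $J_n=\emptyset$ for all $n\ge2$. The set $J_1$ is empty if $r<\pi^2/8$. Otherwise it is an interval of length $4\sigma\sqrt{(8r/\pi^2)^2-1}$.
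\end{lemma}

\begin{proof}
For a given $\alpha$, \eqref{eq:J} has a solution $t$ if and only if
\begin{equation}\label{eq:feas}
\sqrt{W(\alpha)W(n-\alpha)}=\frac{\sin^2\pi\alpha}{\pi^2\alpha(n-\alpha)}\ge\frac1{2r}.
\end{equation}
This restricts $\alpha$ to a compact subset of $(0,n)$, so $J_n$ is compact. By analyticity, equality holds in \eqref{eq:feas} for only finitely many $\alpha$, and each of them contributes one point to $J_n$. Strict inequality holds on finitely many intervals. Each of these contributes an interval to $J_n^\circ$, and a subset of the closure of that interval to $J_n$. Hence $J_n\setminus J_n^\circ$ is finite.

In \eqref{eq:feas} we may assume $\alpha\le n/2$. Since $\sin^2\pi\alpha\le\pi\alpha$, the left-hand side is at most $2/(\pi n)$. So $J_n=\emptyset$ for $n>4r/\pi$.

For $0<\alpha<1$, put $\chi=(2\alpha-1)^2$ and $\Pi=\prod_{k\ge2}(1-\chi/(2k-1)^2)$. The product formula for the cosine and the inequality $\sum_{k\ge2}(2k-1)^{-2}<1/4$ give
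\begin{equation}\label{eq:prod}
\sin\pi\alpha=4\alpha(1-\alpha)\Pi,\qquad 1-\chi/2\le\Pi^2\le1 .
\end{equation}
Let $n\ge2$ and $\alpha\le n/2$. If $\alpha\ge1$, then $\sin^2\pi\alpha/(\alpha(n-\alpha))\le1$. If $\alpha<1$, this quotient is at most $16\alpha(1-\alpha)^2/(2-\alpha)\le1.6$. Here we used $\alpha(1-\alpha)^2\le4/27$ for $\alpha\le1/2$, and $\alpha(1-\alpha)^2\le(1-\alpha)/4$ for $\alpha\ge1/2$. Since $1.6<\pi^2/6$, \eqref{eq:feas} fails when $r\le3$.

Finally let $n=1$. Put $k_0=8/\pi^2$. By \eqref{eq:prod},
\begin{align*}
k_1&:=W(\alpha)+W(1-\alpha)=k_0(1+\chi)\Pi^2,\\
k_2&:=2\sqrt{W(\alpha)W(1-\alpha)}=k_0(1-\chi)\Pi^2 .
\end{align*}
Thus $k_2\le k_0\le k_1$ and $k_1+k_2\le2k_0$, with equalities at $\alpha=1/2$. Condition \eqref{eq:J} says that $k_2\ge1/r$ and that $2-t/\delta$ lies between the numbers $k_1\pm\sqrt{k_2^2-r^{-2}}$. It can therefore hold only if $r\ge\pi^2/8$. Since $k-\sqrt{k^2-r^{-2}}$ decreases with $k$, both numbers lie between $k_0\pm\sqrt{k_0^2-r^{-2}}$. Hence $J_1$ is the interval obtained for $\alpha=1/2$. Its length is $2\delta\sqrt{k_0^2-r^{-2}}$, as claimed.
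\end{proof}

The sets $J_n$ are related to zeros through the function
\begin{equation}\label{eq:Psi}
\Psi(\zeta)=1+\frac{i\delta W(\alpha)}{\zeta}-\frac{i\delta W(n-\alpha)}{\zeta-i\Delta},\qquad\Delta=nt-2\delta .
\end{equation}
Its zeros off the imaginary axis are the numbers $\zeta=i\mu$, where $\mu$ is a nonreal root of
\[
\mu^2+\big(\delta W(\alpha)-\delta W(n-\alpha)-\Delta\big)\mu-\delta W(\alpha)\Delta=0 .
\]
This real quadratic has discriminant $(\Delta+\delta W(\alpha)+\delta W(n-\alpha))^2-4\delta^2W(\alpha)W(n-\alpha)$. Consequently, $\Psi$ has a zero with $\re\zeta\ge\sigma$ if and only if \eqref{eq:J} holds. It has a zero with $\re\zeta>\sigma$ if and only if \eqref{eq:J} holds strictly.

\begin{lemma}\label{lem:nec}
Let $\Omega\to\infty$ along a sequence in $\cZ$. After passing to a subsequence, there are $\alpha\in(0,1/2]$ and $s=s(\Omega)$, with $\re s\ge0$ and $s/\Omega\to i\alpha$, such that the limits $R_j=\lim R(s+ij\Omega)$ exist and
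\begin{equation}\label{eq:zero}
\sum_{j\in\Z}W(\alpha+j)R_j=-1,\qquad R_j\in\cD\ \ (j\ge0),\qquad R_j\in-\cD\ \ (j<0).
\end{equation}
If the sequence is $3$-nonresonant, then there are also $n\in\N$ and $N=N(\Omega)\in S$ such that $\Omega-\beta N/n$ converges to a point of $J_n$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:alias}(iii) and conjugation symmetry, we may assume that $H_\ell(e^{sh})=0$ for a fixed $\ell$, with $0\le\re s\le b$ and $0\le\im s\le\Omega/2$. Since $P_\ell$ has no zeros in $\re s\ge0$, Lemma \ref{lem:alias}(i) forces $\im s\to\infty$. Pass to a subsequence with $s/\Omega\to i\alpha$, where $0\le\alpha\le1/2$. Lemma \ref{lem:alias}(ii) and Remark \ref{rem:limits} give $\ell=1$ and \eqref{eq:zero}. If $\alpha=0$, then \eqref{eq:zero} reads $R_0=-1$, which is impossible because $-1\notin\cD$.

Now let the sequence be $3$-nonresonant, so that at most two $R_j$ are nonzero. All weights in \eqref{eq:zero} are positive, and $\cD\setminus\{0\}$ lies in the open upper half-plane. Hence exactly two $R_j$ are nonzero, and their indices satisfy $j_1\ge0>j_2$. Put $n=j_1-j_2$ and $\alpha'=\alpha+j_1\in(0,n)$. Write $\lambda(s+ij_1\Omega)=\beta p^2+\delta$ and $\lambda(s+ij_2\Omega)=\beta q^2+\delta$. Since $R_{j_1}$ and $R_{j_2}$ are nonzero, the limits
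\begin{align*}
\zeta&=\lim\big(s+ij_1\Omega+\sigma-i\beta p^2-i\delta\big),\\
\zeta'&=\lim\big(s+ij_2\Omega+\sigma+i\beta q^2+i\delta\big)
\end{align*}
exist, and $\re\zeta\ge\sigma$. Subtracting, we see that $\Omega-\beta(p^2+q^2)/n$ converges to some $t$, and that $\zeta'=\zeta-i(nt-2\delta)$. Equation \eqref{eq:zero} now says that $\zeta$ is a zero of \eqref{eq:Psi} with $\alpha'$ in place of $\alpha$. Hence $t\in J_n$.
\end{proof}

Let $S'$ be the intersection of $S$ with the set in (N2). Then $S\setminus S'$ has $o(Y/\sqrt{\log Y})$ elements up to $Y$.

\begin{lemma}\label{lem:suff}
Let $U_n\subset J_n^\circ$ be compact. There is $M$ such that every $\Omega\ge M$ in $(\frac\beta nS'+U_n)\setminus\cR_3(M)$ belongs to $\cZ$.
\end{lemma}

\begin{proof}
Otherwise there is a $3$-nonresonant sequence outside $\cZ$ such that $\Omega-\beta N/n\to t\in U_n$, with $N=N(\Omega)\in S'$. Choose $\alpha\in(0,n)$ for which \eqref{eq:J} is strict. Then $\alpha\notin\Z$. By (N2) there are representations $N=p^2+q^2$ with $np^2/N\to\alpha$. Put $\lambda=\beta p^2+\delta$ and $\lambda'=\beta q^2+\delta$. Both tend to infinity, $\lambda/\Omega\to\alpha$, and $n\Omega-\lambda-\lambda'\to\Delta=nt-2\delta$.

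Let $s=\zeta-\sigma+i\lambda$, with $\zeta$ in a compact subset of the half-plane $\re\zeta>\sigma$. The gaps of $\Lambda$ tend to infinity, so $R(s)=i\delta/\zeta$ for large $\Omega$, and $R(s-in\Omega)\to-i\delta/(\zeta-i\Delta)$. For $j\ne0,-n$, nonresonance implies that the distance from $\lambda+j\Omega$ to $\Lambda\cup(-\Lambda)$ tends to infinity, and so $R(s+ij\Omega)\to0$.

These statements remain true when $\zeta$ varies with $\Omega$ within the compact set. Lemma \ref{lem:alias}(ii) thus shows that $\Phi_1(\zeta-\sigma+i\lambda)\to\Psi(\zeta)$ locally uniformly in $\re\zeta>\sigma$. The limit has a zero there and does not vanish identically. By Hurwitz's theorem, $\Phi_1$ has a zero with $\re s>0$ for all large $\Omega$ in the sequence. Then $\Omega\in\cZ$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zeros}]
For $\eps>0$, let $J^\eps$ be the sequence of closed $\eps$-neighbourhoods of the sets $J_n$. There is $M$ such that
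\begin{equation}\label{eq:upper}
\cZ\cap[M,\infty)\subset\cR_3(M)\cup\cE(J^\eps).
\end{equation}
Indeed, otherwise we would obtain a $3$-nonresonant sequence in $\cZ\setminus\cE(J^\eps)$, contrary to Lemma \ref{lem:nec}. On the other hand, let $U_n\subset J_n^\circ$ be compact. By Lemmas \ref{lem:suff} and \ref{lem:count}, the part of $\cE(U)\setminus\cZ$ in $(0,Y]$ has measure $o(Y/\sqrt{\log Y})$. Lemmas \ref{lem:count} and \ref{lem:measure} now give
\[
\Theta(U)+o(1)\le\frac{\sqrt{\log Y}}{Y}\,|\cZ\cap(0,Y]|\le\Theta(J^\eps)+o(1).
\]
By Lemma \ref{lem:J}, both $\Theta(U)$ and $\Theta(J^\eps)$ can be made arbitrarily close to $\Theta_*$. This proves \eqref{eq:main}.

Lemma \ref{lem:measure} shows that $\Theta$ is monotone under inclusion. Therefore $\Theta_*\ge K|J_1|/(4\beta)$, with equality if $J_n=\emptyset$ for all $n\ge2$. Part (a) follows from Lemma \ref{lem:J}. If $r<\pi^2/8$, then every $J_n$ is empty, and (b) follows from \eqref{eq:upper} and Lemma \ref{lem:count}.

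For (c), suppose that $r\le1$ and that $\cZ$ is unbounded. Then \eqref{eq:zero} holds along some sequence. Its weights are positive with sum one, and $\re R_j\ge-r$. Hence $r=1$ and $\re R_j=-1$ for all $j$. This forces $R_j=-1+i$ for all $j\ge0$. Write $\lambda(s+ij\Omega)=\beta p_j^2+\delta$. For $j=0,1,2,3$ the numbers $s+ij\Omega-i\beta p_j^2$ have the same finite limit, so
\[
\beta(p_{j+1}^2-p_j^2)-\Omega\to0,\qquad j=0,1,2.
\]
The three integers $p_{j+1}^2-p_j^2$ are therefore eventually equal and positive. This contradicts (N5).
\end{proof}

\section{Gain Margins of the Sampled Satellite Model}\label{sec:gain}

Since $\re P_\ell>0$, the continuous-time feedback $u_\ell=-\kappa_\ell y_\ell$ preserves stability for all $\kappa_1,\kappa_2\ge0$. In this section we determine how much gain the sampled feedback allows. Define
\begin{gather}
f(\alpha)=\sin\pi\alpha+rW(1-\alpha)\cos\pi\alpha,\notag\\
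g_*=\min\Big\{2\sin(\pi\alpha)\Big(f(\alpha)-\sqrt{f(\alpha)^2-1}\Big):0<\alpha\le\tfrac12,\ f(\alpha)\ge1\Big\}.\label{eq:gstar}
\end{gather}

\begin{theorem}\label{thm:gain}
Let the parameters in \eqref{eq:model} be positive. Then $0<g_*<2$, and the following hold.
\begin{enumerate}
\item[(a)] $g_2(\Omega)\to2$ as $\Omega\to\infty$.
\item[(b)] For each $g\in(g_*,2]$, the closed loop with $\kappa_1=gm/h$ is unstable for all sufficiently large $\Omega$.
\item[(c)] For every $\eps>0$,
\[
|\{\Omega\le Y:g_1(\Omega)<g_*-\eps\}|\lesssim Y/L(Y).
\]
For every sufficiently small $\eps>0$, this measure is $\asymp Y/L(Y)$.
\item[(d)] $0<\liminf_{\Omega\to\infty}g_1(\Omega)<\limsup_{\Omega\to\infty}g_1(\Omega)=g_*$.
\end{enumerate}
\end{theorem}

The value $g_*$ is produced by a single resonance between the Nyquist frequency and the sampling frequency. A second resonance, lying higher by $\Omega$, lowers the margin further. We prepare the proof with two lemmas.

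For $\kappa_\ell=gm_\ell/h$ and $z=e^{sh}\ne1$, the equation $1+\kappa_\ell H_\ell(z)=0$ is equivalent to
\begin{equation}\label{eq:char}
e^{sh}-1+g\Phi_\ell(s)=0 .
\end{equation}
For $g>0$ and $0<\alpha\le1/2$ we therefore introduce $v(g,\alpha)=(1-e^{2\pi i\alpha})/g-1$ and
\begin{align*}
Q(g,\alpha)&=g^2\big(|v(g,\alpha)|^2+2rW(1-\alpha)\im v(g,\alpha)\big)\\
&=g^2-4gf(\alpha)\sin\pi\alpha+4\sin^2\pi\alpha .
\end{align*}
Then $Q(g,\alpha)\le0$ if and only if $v(g,\alpha)\in-W(1-\alpha)\cD$. Strict inequality corresponds to the interior of this disk.

\begin{lemma}\label{lem:gstar}
The minimum in \eqref{eq:gstar} is attained at some $\alpha_*<1/2$, and $0<g_*<2$. If $Q(g,\alpha)\le0$, then $g\ge g_*$. For each $g\in(g_*,2]$ there is $\alpha\in(0,1/2)$ with $Q(g,\alpha)<0$.
\end{lemma}

\begin{proof}
The quadratic $Q(\cdot,\alpha)$ has real roots exactly when $f(\alpha)\ge1$. The expression in \eqref{eq:gstar} is then its smaller root, which is positive. For $\alpha<1/2$, the inequality $f(\alpha)\ge1$ is equivalent to
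\[
r\ge\frac{\pi^2(1-\alpha)^2\cos\pi\alpha}{(1+\sin\pi\alpha)\sin^2\pi\alpha}.
\]
The right-hand side decreases strictly from $\infty$ to $0$ on $(0,1/2)$. So the set where $f\ge1$ is an interval $[\alpha_0,1/2]$ with $0<\alpha_0<1/2$, and $f>1$ in its interior. The smaller root is less than $2$ in the interior and equals $2$ at $\alpha=1/2$. This proves the first two statements.

The set of $(g,\alpha)$ with $Q(g,\alpha)<0$ is the region between the two roots over $(\alpha_0,1/2)$. It is connected, so its projection to the $g$-axis is an interval with infimum $g_*$. This interval contains $2$, because
\[
Q(2,\alpha)=4\cos\pi\alpha\,\big(\cos\pi\alpha-2rW(1-\alpha)\sin\pi\alpha\big)<0
\]
for $\alpha$ slightly less than $1/2$.
\end{proof}

\begin{lemma}\label{lem:table}
Let $V\subset(0,\infty)$ be a nonempty open interval. The number of distinct products $de\le Y$ with $d,e\in\N$, $d+e$ odd and $d/e\in V$ is $\gtrsim Y/L(Y)$.
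\end{lemma}

\begin{proof}
By (N4), there are $\gtrsim Z/L(Z)$ integers $n\le Z$ with a divisor in $(\sqrt Z,2\sqrt Z]$. Fix $k\in\N$, and discard those with $n\le2^{-k}Z$ or $2^k\mid n$. In the second case, $n/2^k$ has a divisor in $(2^{-j}\sqrt Z,2^{1-j}\sqrt Z]$ for some $0\le j\le k$. By (N4) we have discarded $O((k+2)2^{-k}Z/L(Z))$ integers, where the constant is absolute once $Z$ is large in terms of $k$. Choose $k$ so that at least half of the integers remain.

The odd part of a remaining $n$ is a product $d_1e_1$ of odd integers in $[2^{-2k-1}\sqrt Z,2\sqrt Z]$, and at most $k$ remaining integers have the same odd part. We thus have $\gtrsim Z/L(Z)$ distinct products $d_1e_1\le Z$, with $d_1/e_1$ in a fixed compact subset of $(0,\infty)$.

The fractions $b_2/b_1$ with $b_1$ odd and $b_2$ even are dense in $(0,\infty)$. So finitely many of the intervals $(b_2/b_1)V$ cover this compact set, and one of them accounts for a positive proportion of the products. For these, $d=b_1d_1$ and $e=b_2e_1$ have the required parity and ratio, and the products $de$ are distinct. It remains to take $Z$ to be a small fixed multiple of $Y$.
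\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gain}]
The bounds on $g_*$ are in Lemma \ref{lem:gstar}.

\emph{Step 1: limits of the gain margin.} Let $\Omega\to\infty$ along a sequence with $g_\ell(\Omega)\to g\in[0,\infty)$. By Remark \ref{rem:margin}, there is $\omega\in[0,\Omega/2]$ with $H_\ell(e^{i\omega h})=-1/\kappa_\ell^*<0$. Since $\re P_\ell>0$, Lemma \ref{lem:alias}(i) gives $\omega\to\infty$. Along a subsequence, $\omega/\Omega\to\alpha\in[0,1/2]$ and
\[
\frac{1-e^{i\omega h}}{g_\ell(\Omega)}=\Phi_\ell(i\omega)\to1+\sum_{j}W(\alpha+j)R_j .
\]
Here $R_j\in\cD$ for $j\ge0$ and $R_j\in-\cD$ for $j<0$, and we take all $R_j=0$ if $\ell=2$.

If $\alpha=0$, the argument of the left-hand side tends to $-\pi/2$. The limit would then lie both in $-i[0,\infty)$ and in $1+\cD$, but these sets are disjoint. Thus $\alpha>0$. It follows that $g>0$ and
\begin{equation}\label{eq:v}
v(g,\alpha)=\sum_jW(\alpha+j)R_j .
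\end{equation}
In particular, $\liminf g_1(\Omega)>0$.

If $\ell=2$, then $v(g,\alpha)=0$, which forces $\alpha=1/2$ and $g=2$. Moreover, $\Phi_2(i\Omega/2)$ is real and tends to $1$. By \eqref{eq:char}, $g_2(\Omega)\le2/\Phi_2(i\Omega/2)$ for large $\Omega$, so $g_2$ is bounded at infinity. This proves (a).

\emph{Step 2: the upper bound in (c).} Let $\ell=1$ in Step 1, and suppose that the sequence is $2$-nonresonant. Then at most one $R_j$ is nonzero. Since $\im v(g,\alpha)\le0$, \eqref{eq:v} shows that its index must be negative. For $j<0$ we have $W(\alpha+j)\le W(1-\alpha)$, and the disks $t\cD$ increase with $t\ge0$. Hence $v(g,\alpha)\in-W(1-\alpha)\cD$, and Lemma \ref{lem:gstar} gives $g\ge g_*$.

By Remark \ref{rem:limits}, for each $\eps>0$ there is consequently an $M$ such that $g_1(\Omega)\ge g_*-\eps$ for all $\Omega\ge M$ outside $\cR_2(M)$. Lemma \ref{lem:count} gives the upper bound in (c).

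\emph{Step 3: proof of (b).} Let $g\in(g_*,2]$, and choose $\alpha\in(0,1/2)$ with $Q(g,\alpha)<0$. Then $v(g,\alpha)=-i\delta W(1-\alpha)/\zeta_0$ for some $\zeta_0$ with $\re\zeta_0>\sigma$.

Fix $M$, and let $\Omega$ be large. There are $\gtrsim\sqrt\Omega$ points $\lambda=\beta p^2+\delta$ of $\Lambda$ with $|\lambda/\Omega-(1-\alpha)|\le1/M$. Suppose that $-\lambda+j\Omega$ lies within distance $M$ of $\Lambda\cup(-\Lambda)$ for some $0<|j|\le M$. Then $\beta(p^2\pm q^2)=j\Omega+O(1)$ for some $q$. So $p^2\pm q^2$ takes one of $O(1)$ nonzero values of size $O(\Omega)$. By the divisor bound, this happens for only $O(\Omega^{1/4})$ of the points $\lambda$.

Letting $M$ grow slowly with $\Omega$, we can therefore choose $\lambda=\lambda_\Omega\in\Lambda$ such that $\lambda/\Omega\to1-\alpha$ and, for every $j\ne0$, the distance from $-\lambda+j\Omega$ to $\Lambda\cup(-\Lambda)$ tends to infinity. Put $s=\zeta-\sigma-i\lambda$. Then $e^{sh}\to e^{2\pi i\alpha}$, and Lemma \ref{lem:alias}(ii) gives
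\begin{equation}\label{eq:limit}
e^{sh}-1+g\Phi_1(s)\to-g\Big(v(g,\alpha)+\frac{i\delta W(1-\alpha)}{\zeta}\Big)
\end{equation}
locally uniformly in $\re\zeta>\sigma$. The limit is nonconstant and vanishes at $\zeta_0$. By Hurwitz's theorem, \eqref{eq:char} has a root with $\re s>0$ for all large $\Omega$. This proves (b).

\emph{Step 4: the lower bound in (c).} Put $W_*=W(1-\alpha_*)+W(2-\alpha_*)$. We have $Q(g_*,\alpha_*)=0$, $\im v(g_*,\alpha_*)<0$ and $W_*>W(1-\alpha_*)$. Hence $v(g_*,\alpha_*)$ is an interior point of $-W_*\cD$. The same is true of $v(g_0,\alpha_*)$ for some $g_0\in(0,g_*)$.

Consider a $3$-nonresonant sequence for which there are odd integers $p<q$ with
\[
\Omega-\beta(q^2-p^2)\to0,\qquad \frac{p^2}{q^2-p^2}\to1-\alpha_* .
\]
For $s=\zeta-\sigma-i(\beta p^2+\delta)$, both $R(s)$ and $R(s-i\Omega)$ tend to $-i\delta/\zeta$, and every other $R(s+ij\Omega)$ tends to zero. So \eqref{eq:limit} holds with $g_0$, $\alpha_*$ and $W_*$ in place of $g$, $\alpha$ and $W(1-\alpha)$. By Hurwitz's theorem, $g_1(\Omega)\le g_0$ eventually.

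By Remark \ref{rem:limits}, there is thus an $M>1/\beta$ such that $g_1(\Omega)\le g_0$ whenever $\Omega\ge M$, $\Omega\notin\cR_3(M)$, and
\begin{equation}\label{eq:window}
|\Omega-\beta(q^2-p^2)|\le\frac1M,\qquad\Big|\frac{p^2}{q^2-p^2}-(1-\alpha_*)\Big|\le\frac1M
\end{equation}
for some odd $p<q$. Write $p=e-d$ and $q=e+d$, with $d<e$ and $d+e$ odd. Then $q^2-p^2=4de$ and $p^2/(q^2-p^2)=(1-d/e)^2/(4d/e)$. The second condition in \eqref{eq:window} therefore holds for all $d/e$ in some nonempty open interval $V\subset(0,1)$.

By Lemma \ref{lem:table}, the frequencies in $(0,Y]$ that satisfy \eqref{eq:window} include $\gtrsim Y/L(Y)$ disjoint intervals of length $2/M$. By Lemma \ref{lem:count}, removing $\cR_3(M)$ decreases their total measure by $O(Y^{3/4})$. This proves the lower bound in (c) for all $\eps<g_*-g_0$.

Finally, (b) gives $\limsup g_1\le g_*$, and the upper bound in (c) gives equality. The lower bound in (c) gives $\liminf g_1<g_*$. Together with Step 1, this proves (d).
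\end{proof}

\begin{remark}\label{rem:trunc}
Suppose that the series in \eqref{eq:F} are replaced by nonempty finite partial sums. The resulting transfer functions are rational and stable, have positive real part on $\re s\ge0$, and satisfy $m_\ell sP_\ell(s)\to1$ at infinity. The arguments given above for $\ell=2$ then apply to both channels. Every such truncation is therefore minimum phase for all large $\Omega$, in agreement with \cite{AHS}, and both of its normalized gain margins tend to $2$. For each $g\in(g_*,2)$ and all sufficiently small $h$, the gain $\kappa_1=gm/h$ is thus stable for the translational channel of any given truncation and unstable for the satellite.
\end{remark}

\subsection{Examples}
The simulations in \cite{GHP} use $m=I_m=EI=\rho a=1$ and $\gamma=5$, so that $r=4/5$. By Theorem \ref{thm:zeros}(c), this satellite is minimum phase for all sufficiently fast sampling. Numerical evaluation of \eqref{eq:gstar} gives $g_*\approx1.54$, with $\alpha_*\approx0.43$. At most fast sampling rates the translational gain margin is thus about $1.54\,m/h$, which is about $23\%$ below the value predicted by the truncations.

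If the damping is lowered to $\gamma=3$, then $r=4/3>\pi^2/8$. The satellite now fails to be minimum phase at arbitrarily fast sampling rates, and Theorem \ref{thm:zeros}(a) gives $\Theta_*\approx0.19$.

\section{Conclusion}\label{sec:con}
We have studied the satellite model \eqref{eq:model} under fast sampling with a zero-order hold. The frequencies at which the minimum phase property is lost have density zero. Their measure up to $Y$ is $O(Y^{1/2+\eps})$ for $r<\pi^2/8$, and is asymptotic to an explicit positive multiple of $Y/\sqrt{\log Y}$ for $r>\pi^2/8$. For all parameter values, the normalized gain margin of the translational channel has no limit, and its upper limit is strictly below the rigid body value. The proofs rely on the viscous damping and on the Euler--Bernoulli frequencies at arbitrarily high mode numbers, and they do not cover other damping laws. It remains open whether $\cZ$ is bounded for $1<r\le\pi^2/8$.

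\begin{thebibliography}{99}

\bibitem{AHS} K.~J. \AA str\"om, P.~Hagander and J.~Sternby, Zeros of sampled systems, \emph{Automatica} \textbf{20} (1984), 31--38.

\bibitem{BMMF} J.~Braslavsky, G.~Meinsma, R.~Middleton and J.~Freudenberg, On a key sampling formula relating the Laplace and $Z$ transforms, \emph{Systems Control Lett.} \textbf{29} (1997), 181--190.

\bibitem{EH} P.~Erd\H{o}s and R.~R. Hall, On the angular distribution of Gaussian integers with fixed norm, \emph{Discrete Math.} \textbf{200} (1999), 87--94.

\bibitem{Ford} K.~Ford, The distribution of integers with a divisor in a given interval, \emph{Ann. of Math.} \textbf{168} (2008), 367--433.

\bibitem{GHP} T.~Govindaraj, J.-P. Humaloja and L.~Paunonen, Robust controllers for a flexible satellite model, arXiv:2204.03292, 2022.

\bibitem{IL} M.~Ishitobi and S.~Liang, On zeros of discrete-time models for collocated mass-damper-spring systems, \emph{J. Dyn. Syst. Meas. Control} \textbf{126} (2004), no.~1.

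\bibitem{KHN} R.~E. Kalman, Y.~C. Ho and K.~S. Narendra, Controllability of linear dynamical systems, \emph{Contributions to Differential Equations} \textbf{1} (1963), 189--213.

\bibitem{KK} I.~K\'atai and I.~K\"ornyei, On the distribution of lattice points on circles, \emph{Ann. Univ. Sci. Budapest. E\"otv\"os Sect. Math.} \textbf{19} (1976), 87--91.

\bibitem{Lan} E.~Landau, \"Uber die Einteilung der positiven ganzen Zahlen in vier Klassen nach der Mindestzahl der zu ihrer additiven Zusammensetzung erforderlichen Quadrate, \emph{Arch. Math. Phys.} (3) \textbf{13} (1908), 305--312.

\bibitem{LWZ} Z.~Liu, Y.~Wu and P.~Zhang, Stability of MIMO PID with backward differences under fast sampling: an exact spectral criterion, arXiv:2608.08318, 2026.

\bibitem{LRT} H.~Logemann, R.~Rebarber and S.~Townley, Stability of infinite-dimensional sampled-data systems, \emph{Trans. Amer. Math. Soc.} \textbf{355} (2003), 3301--3328.

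\bibitem{Mor} L.~J. Mordell, \emph{Diophantine Equations}, Academic Press, 1969.

\bibitem{Now} W.~G. Nowak, On the distribution of $M$-tuples of $B$-numbers, \emph{Publ. Inst. Math. (Beograd)} \textbf{77(91)} (2005), 71--78.

\bibitem{RT} R.~Rebarber and S.~Townley, Nonrobustness of closed-loop stability for infinite-dimensional systems under sample and hold, \emph{IEEE Trans. Automat. Control} \textbf{47} (2002), 1381--1385.

\bibitem{Wak1} M.~Wakaiki, Strong stability of sampled-data Riesz-spectral systems, arXiv:2007.15846, 2020.

\bibitem{Wak2} M.~Wakaiki, Robustness of polynomial stability with respect to sampling, arXiv:2205.04130, 2022.

\bibitem{WS} M.~Wakaiki and H.~Sano, Sampled-data output regulation of unstable well-posed infinite-dimensional systems with constant reference and disturbance signals, arXiv:1901.07254, 2019.

\end{thebibliography}

\end{document}
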